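# A Short Proof of the Exactness Criterion for Kikuchi Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pakzad and Anantharam associated a minimal graph with each collection of Kikuchi regions. The first part of their main theorem says that all locally consistent pseudo-marginals are true marginals if and only if this graph has no loops. It is a form of Vorob'ev's theorem, whose difficult direction is usually proved by reduction to two families of minimal obstructions.

In this paper we prove that direction in one step, by inserting a parity constraint at a smallest region of an arbitrary loop. The proof is self-contained and works for all alphabets, including binary ones. The second part of the theorem says that the Kikuchi free energy of a distribution is exact if and only if the distribution factorizes. We prove this for loop-free graphs. In the presence of loops we show that the "only if" is false as printed, and we prove it with the missing normalization condition added.

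## 1 Background

Consider variables $\mathbf x=(x_1,\dots,x_N)$ with $x_i\in\{0,\dots,q_i-1\}$ and $q_i\ge2$, and a collection $R$ of subsets of $\{1,\dots,N\}$, called *regions*. Given real functions $E_r(\mathbf x_r)$, $r\in R$, the *variational free energy* of a distribution $b$ with marginals $b_r$ is
$$F(b):=\sum_{r\in R}\sum_{\mathbf x_r}b_r(\mathbf x_r)E_r(\mathbf x_r)-H(b),\tag{1}$$
where $H$ denotes entropy. Its unique minimizer is the Boltzmann distribution $B(\mathbf x)\propto\exp(-\sum_rE_r(\mathbf x_r))$.

We write $\subset$ for strict inclusion. The *ancestors* of a region $r$ form the set $\mathcal A(r):=\{t\in R:r\subset t\}$, its *parents* are its minimal ancestors, and its *family* is $\mathcal F(r):=\{r\}\cup\mathcal A(r)$.

As in [5], we assume:

**(I)** Every nonempty intersection of two maximal regions is a region.

The empty set may or may not be a region. We also take every variable to occur in some region; this convention is discussed after Theorem 5.

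## 2 Kikuchi Approximation and the Question of Exactness

The *overcounting factors* $c_r$ are determined, from the maximal regions downwards, by
$$\sum_{t\in\mathcal F(r)}c_t=1\qquad(r\in R).\tag{2}$$
The Kikuchi free energy $F_R^K(\{b_r\})$ is obtained from (1) by replacing $H(b)$ with $\sum_rc_rH(b_r)$. Its domain $\Delta_R^K$ consists of the collections of distributions $\{b_r,\,r\in R\}$ in which $b_u$ is a marginal of $b_t$ whenever $u\subset t$. This domain contains the set $\Delta_R$ of collections that are the marginals of a single distribution. For $\{b_r\}\in\Delta_R^K$ put
$$Q(\mathbf x):=\prod_{r\in R}b_r(\mathbf x_r)^{c_r}.\tag{3}$$
Here and below, such a product is read as $0$ when some $b_r(\mathbf x_r)$ vanishes.

Theorem 7 of [5] makes two assertions. Part A is that $\Delta_R^K=\Delta_R$ iff the graph $S_R$, defined in the next section, is loop-free. Part B is that $F_R^K(\{b_r\})=F(b)$ iff $b=Q$. The proofs are not given in [5]. Its authors later published a longer account [6], whose text we have not been able to consult.

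The closest earlier result is Vorob'ev's theorem [9]: pairwise consistent distributions on a family of sets always extend to a joint distribution iff the family is acyclic, that is, has a junction tree. Beeri, Fagin, Maier and Yannakakis [3] proved its analogue for relations. The simplest proof of necessity that we know is that of Atserias and Kolaitis [1] (see also [2]), which has four stages:

1. Identify the acyclic hypergraphs with those that are chordal and conformal.
2. Reduce any other hypergraph, by deletions, to a cycle or to the boundary of a simplex.
3. Construct counterexamples on these two families by counting modulo an integer that depends on the hypergraph.
4. Lift the counterexamples back through the deletions.

To reach Part A, one must then still relate junction trees to $S_R$.

Proposition 1 below replaces all of this by one construction on $R$ itself. Its ingredients have precedents. Contradictory parity constraints appear in Tseitin [8] and in Popescu and Rohrlich [7], and they underlie [1]. As we recall it, the relational counterexample of [3] also gives a common value to all variables outside a fixed set. Our contribution is to apply these devices at a smallest region of a loop, where they work with no reduction or induction. The other direction is the classical gluing along a tree, which we include in full.

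## 3 The Minimal Graph and Its Loops

Call two regions *nested* if one contains the other. The *components* of $\mathcal A(r)$ are the connected components of the graph on $\mathcal A(r)$ that joins nested regions.

**Definition 1** ([5]). Two parents of $r$ are *equivalent* if they are linked by a sequence of parents of $r$ in which consecutive terms have a common ancestor. The graph $S_R$ has vertex set $R$ and, for each $r$, one edge $(t\to r)$ from an arbitrarily chosen member $t$ of each equivalence class. Paths and loops in $S_R$ ignore directions.

Equivalent parents clearly lie in one component of $\mathcal A(r)$. Conversely, take a sequence in $\mathcal A(r)$ that links two parents and has consecutive terms nested. Replace each term by a parent of $r$ contained in it. Consecutive terms are now equal or have a common ancestor, so the two parents are equivalent. Since every component contains a parent, we have:

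**(∗)** $S_R$ has exactly one edge into $r$ from each component of $\mathcal A(r)$.

We use nothing else about $S_R$, so the choices in Definition 1 are immaterial.

**Proposition 1.** *If $S_R$ has a loop, there is a collection $\{b_t\}\in\Delta_R^K$ such that no configuration $\mathbf x$ has $b_t(\mathbf x_t)>0$ for all $t\in R$. In particular, $\{b_t\}\notin\Delta_R$.*

*Proof.* Write the loop as $r,t_1,\dots,t_k,r$, with $r$ of smallest cardinality. Then every $t_j\setminus r$ is nonempty. In particular both edges of the loop at $r$ point into $r$. By (∗), the component $C$ of $\mathcal A(r)$ that contains $t_1$ does not contain $t_k$.

For $e\in\{0,1\}$, let $P^e$ be the distribution under which $\mathbf x_r$ is uniform on $\{0,1\}^r$ and
$$x_i=\Big(e+\sum_{l\in r}x_l\Big)\bmod 2\qquad\text{for every }i\notin r.\tag{4}$$
The marginals $P^0_u$ and $P^1_u$ agree for every region $u\notin\mathcal A(r)$. This is clear for $u=r$. Any other such $u$ misses some $l\in r$, and flipping $x_l$ exchanges $P^0$ and $P^1$ without changing $\mathbf x_u$.

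Define
$$b_t:=P^1_t\quad\text{for }t\in C,\qquad b_t:=P^0_t\quad\text{for }t\in R\setminus C.$$
Let $u\subset t$ be regions. If $u\in\mathcal A(r)$, then $u$ and $t$ lie in one component and receive the same superscript. If not, the superscript at $u$ makes no difference. In both cases $b_u$ is a marginal of $b_t$, so $\{b_t\}\in\Delta_R^K$.

Suppose that $b_t(\mathbf x_t)>0$ for all $t$. By (4), $\mathbf x$ is constant on each set $t_j\setminus r$. These sets are nonempty and consecutive ones are nested, so the constant is the same for all $j$. But it is given by (4) with $e=1$ when $j=1$, and with $e=0$ when $j=k$. This is a contradiction. ∎

For example, let $R$ consist of the pairs and singletons in $\{1,2,3\}$, and take $r=\{1\}$, $t_1=\{1,2\}$. The construction gives the familiar frustrated triangle $x_1\ne x_2$, $x_2=x_3$, $x_3=x_1$.

## 4 The Loop-Free Case

**Definition 2.** A forest whose vertices are regions is a *junction forest* if, for each index $i$, the vertices containing $i$ induce a connected subgraph.

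The next lemma reproves Lemma 3 of [5] and the first assertion of Proposition 5 there. Its formula for $c_r$ is the usual one for junction graphs (see [10]). Let $d_r$ be the number of edges of $S_R$ into $r$.

**Lemma 2.** *Each family $\mathcal F(r)$ induces a connected subgraph of $S_R$. If $S_R$ is loop-free, then it is a junction forest and $c_r=1-d_r$ for all $r$.*

*Proof.* Argue downwards from the maximal regions. By induction, nested ancestors $u\subset t$ of $r$ are joined by a path in $\mathcal F(u)\subseteq\mathcal A(r)$. Thus each component of $\mathcal A(r)$ is connected in $S_R$, and (∗) attaches $r$ to each of them. So $\mathcal F(r)$ is connected.

Let $s,t$ be regions containing $i$, and choose maximal regions $s'\supseteq s$ and $t'\supseteq t$. By (I), $s'\cap t'$ is a region. The connected sets $\mathcal F(s)$, $\mathcal F(s'\cap t')$, $\mathcal F(t)$ consist of regions containing $i$, and they overlap successively in $s'$ and $t'$. This gives the junction property.

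Finally, if $S_R$ is loop-free, $\mathcal F(r)$ induces a tree with $\sum_{t\in\mathcal F(r)}d_t$ edges. Hence $\sum_{t\in\mathcal F(r)}(1-d_t)=1$ for all $r$, which is the recursion (2). ∎

The following gluing lemma is classical (cf. [9]).

**Lemma 3.** *Let each vertex $r$ of a junction forest carry a distribution $b_r$. Suppose that for each edge $\{t,u\}$, the distributions $b_t$ and $b_u$ have the same marginal $b_{t\cap u}$ on $t\cap u$. Then*
$$\prod_{r}b_r(\mathbf x_r)\Big/\prod_{\text{edges }\{t,u\}}b_{t\cap u}(\mathbf x_{t\cap u})\tag{5}$$
*is a distribution on the variables of the forest, with marginals $b_r$.*

*Proof.* List the vertices as $r_1,\dots,r_m$, going through each tree from a root outwards, and put $s_k:=r_k\cap(r_1\cup\dots\cup r_{k-1})$. If $r_k$ is a root, the junction property gives $s_k=\emptyset$. Otherwise $r_k$ has one earlier neighbor $p$, and every path from $r_k$ to an earlier vertex passes through $p$. The junction property then gives $s_k=r_k\cap p$.

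For $k=1,\dots,m$, draw the new variables $\mathbf x_{r_k\setminus s_k}$ from $b_{r_k}$ conditioned on $\mathbf x_{s_k}$. By induction and the agreement along edges, $\mathbf x_{s_k}$ already has the law prescribed by $b_{r_k}$. Hence $\mathbf x_{r_k}$ has law $b_{r_k}$. A configuration with some $b_r(\mathbf x_r)=0$ therefore has probability $0$. For any other configuration, the product of the conditional probabilities is (5). ∎

**Proposition 4.** *If $S_R$ is loop-free and $\{b_r\}\in\Delta_R^K$, then $Q$ is a distribution with marginals $b_r$.*

*Proof.* By Lemma 2, we may apply Lemma 3 to $S_R$. An edge $(t\to u)$ has $t\cap u=u$, so (5) equals $\prod_rb_r^{1-d_r}=Q$. ∎

## 5 Exactness of the Approximation

**Theorem 5.** *(cf. Theorem 7 in [5])*

*A) $\Delta_R^K=\Delta_R$ if and only if $S_R$ has no loops.*

*B) Let $Q$ be formed from the marginals $b_r$ of a distribution $b$. Then*
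$$b=Q\quad\Longleftrightarrow\quad F_R^K(\{b_r\})=F(b)\ \text{ and }\ \sum_{\mathbf x}Q(\mathbf x)\le1.$$
*If $S_R$ has no loops, the last condition always holds, so that $F_R^K(\{b_r\})=F(b)$ if and only if $b=Q$.*

*Proof.* Part A is Propositions 1 and 4. For Part B, note that $Q>0$ wherever $b>0$. The energy terms cancel, and $\ln z\le z-1$ gives
$$F_R^K(\{b_r\})-F(b)=\sum_{b(\mathbf x)>0}b(\mathbf x)\ln\frac{Q(\mathbf x)}{b(\mathbf x)}\ \le\ \sum_{b(\mathbf x)>0}Q(\mathbf x)-1\ \le\ \sum_{\mathbf x}Q(\mathbf x)-1.\tag{6}$$
If $b=Q$, all these quantities vanish. Conversely, if the first is $0$ and the last is at most $0$, both inequalities are equalities. The first equality forces $Q=b$ on the support of $b$, and the second forces $Q=0$ elsewhere. When $S_R$ is loop-free, $\sum Q=1$ by Proposition 4. ∎

A variable lying in no region affects none of $\Delta_R$, $\Delta_R^K$ and $S_R$, so our convention costs nothing in Part A. The last sentence of Part B does need it: a point mass has $F_R^K=F$, but cannot equal a $Q$ that is independent of one of the variables.

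In [5], Part B is printed with no condition on $\sum Q$ or on loops. In that generality its "only if" direction is false. Our example is on the triangle. There $Q$ is the Kirkwood superposition approximation and $F-F_R^K$ is the interaction information, which is known to take both signs (see e.g. [4]).

**Proposition 6.** *Let $R$ consist of the pairs and singletons in $\{1,2,3\}$, with binary variables. There is a strictly positive distribution $b$ with $F_R^K(\{b_r\})=F(b)$ and $b\ne Q$.*

*Proof.* Here $c_r=1$ for pairs and $c_r=-1$ for singletons. Relabel the values as $\pm1$. For $\gamma\in[0,1]$ put $\alpha:=(1+2\gamma)/3$ and
$$b^\gamma(\mathbf x):=\tfrac18(1+\alpha x_1x_2+\alpha x_2x_3+\gamma x_1x_3).$$
Then $b^0$ is strictly positive, $b^1$ is uniform on the two constant configurations, and $b^\gamma=(1-\gamma)b^0+\gamma b^1$. The product (3) is
$$Q^\gamma(\mathbf x)=\tfrac18(1+\alpha x_1x_2)(1+\alpha x_2x_3)(1+\gamma x_1x_3),\qquad\sum_{\mathbf x}Q^\gamma(\mathbf x)=1+\alpha^2\gamma .$$

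The difference $F-F_R^K$ at $b^\gamma$ is $D(\gamma):=\sum_rc_rH(b_r^\gamma)-H(b^\gamma)$, which is continuous in $\gamma$. The distribution $Q^0$ differs from $b^0$, since it has an $x_1x_3$ term, so (6) is strict and $D(0)>0$. At $\gamma=1$ all seven entropies equal $\ln2$, so $D(1)=-\ln2$. Hence $D(\gamma)=0$ for some $\gamma\in(0,1)$. There $b^\gamma$ is strictly positive and $\sum Q^\gamma>1$, so $b^\gamma\neq Q^\gamma$. ∎

The other exactness results of [5] now follow quickly.

**Corollary 7.** *(cf. Corollaries 8 and 9 in [5]) If $S_R$ is loop-free, the marginals $\{B_r\}$ of $B$ are the unique minimizer of $F_R^K$ on $\Delta_R^K$. Otherwise there are energies $E_r$ for which no minimizer even lies in $\Delta_R$.*

*Proof.* In the loop-free case, Proposition 4 and Theorem 5 give $F_R^K(\{b_r\})=F(Q)\ge F(B)$ on $\Delta_R^K$. Equality requires $Q=B$, and hence $\{b_r\}=\{B_r\}$. It is attained, because $F_R^K(\{B_r\})\le F(B)$ by (6).

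If there is a loop, take $\{b_r\}$ from Proposition 1. Set $E_r(\mathbf x_r):=L>0$ where $b_r(\mathbf x_r)=0$, and $E_r(\mathbf x_r):=0$ elsewhere. The energy term of $F_R^K$ is $0$ at $\{b_r\}$ and at least $L$ throughout $\Delta_R$. The entropy term is bounded independently of $L$, so any sufficiently large $L$ will do. ∎

**Corollary 8.** *(cf. Propositions 5 and 6 in [5]) $S_R$ is loop-free if and only if there is a junction forest on the maximal regions.*

*Proof.* If $S_R$ is loop-free, it is a junction forest by Lemma 2. Contract one incoming edge at each non-maximal region. This merges each region into a single maximal region containing it. Contraction preserves forests and connectedness, so the result is a junction forest on the maximal regions.

Conversely, suppose such a forest exists, and let $\{b_r\}\in\Delta_R^K$. By (I), Lemma 3 applies to it. The resulting distribution has the required marginals on the maximal regions, and hence on all regions. Thus $\Delta_R^K=\Delta_R$, and Proposition 1 excludes loops. ∎

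Finally, let $R$ consist of any family of mutually incomparable sets together with their nonempty pairwise intersections. The points of $\Delta_R^K$ then correspond exactly to the pairwise consistent distributions on that family. Theorem 5A and Corollary 8 therefore also prove Vorob'ev's theorem in its junction-tree form, for any prescribed alphabet sizes $q_i\ge2$.

## References

[1] A. Atserias and P. G. Kolaitis, "*Consistency, Acyclicity, and Positive Semirings*," arXiv:2009.09488, 2020.

[2] A. Atserias and P. G. Kolaitis, "*Structure and Complexity of Bag Consistency*," arXiv:2012.12126, 2020.

[3] C. Beeri, R. Fagin, D. Maier and M. Yannakakis, "*On the Desirability of Acyclic Database Schemes*," J. ACM **30** (no. 3), 1983, pp. 479–513.

[4] A. Jakulin and I. Bratko, "*Testing the Significance of Attribute Interactions*," Proc. ICML, 2004.

[5] P. Pakzad and V. Anantharam, "*Minimal Graphical Representation of Kikuchi Regions*," Proc. Allerton Conference, 2002.

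[6] P. Pakzad and V. Anantharam, "*Estimation and Marginalization Using the Kikuchi Approximation Methods*," Neural Computation **17**, 2005.

[7] S. Popescu and D. Rohrlich, "*Quantum Nonlocality as an Axiom*," Found. Phys. **24**, 1994, pp. 379–385.

[8] G. S. Tseitin, "*On the Complexity of Derivation in Propositional Calculus*," in Studies in Constructive Mathematics and Mathematical Logic, Part II, 1968.

[9] N. N. Vorob'ev, "*Consistent Families of Measures and Their Extensions*," Theory Probab. Appl. **7**, 1962, pp. 147–163.

[10] J. S. Yedidia, W. T. Freeman and Y. Weiss, "*Constructing Free Energy Approximations and Generalized Belief Propagation Algorithms*," MERL TR-2004-040, 2004.
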